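\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks

\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\M}{\mathsf{M}}
\DeclareMathOperator{\iso}{iso}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{auxlemma}{Lemma}
\renewcommand{\theauxlemma}{A.\arabic{auxlemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}
\newcommand{\setdef}[2]{\{#1 \; | \; #2\}}

\begin{document}
\title{Exact Network Elimination for Ramp-Limited Microgrids with Fixed
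  Flow Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A microgrid that sells frequency regulation has to tell the system
  operator which signals its tie line can follow. The answer depends
  on ramp limits, which couple time instants, and on line limits,
  which couple devices. We show that the network can be removed from
  this problem without any loss. Our setting is a lossless flow model
  on an arbitrary graph (without the loop law), with constant loads
  and limits, symmetric ramp limits, no energy limits, and an initial
  operating point chosen by the aggregator. One quadratic program
  assigns a fixed interval to each device. All set points in these
  intervals are feasible for the network, and every signal that the
  microgrid can track can be tracked inside them. An explicit
  memoryless map converts the schedules, so the result holds for every
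  horizon and for causal policies. We deduce that the capacity
  interval and one concave curve determine the trackable signals, that
  one microgrid tracks all the signals of another exactly when its
  interval and curve dominate, and that $H+2$ numbers describe the
  trackable signals over $H$ steps, whatever the size of the
  microgrid. For lossy radial AC networks with fixed voltage
  magnitudes and limited angle differences, fixed intervals retain the
  whole capacity, and retain every signal up to a scaling by the
  spread of the marginal loss factors.
\end{abstract}

\section{Introduction}
Small distributed energy resources (DERs) reach regulation markets
through aggregators. The system operator sees neither the devices nor
the lines that connect them. It sees a bid, and it then sends a new set
point every few seconds. A bid that overstates what the devices can do
leads to tracking failures, and one that understates it wastes
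flexibility. An accurate bid is hard to write because two kinds of
constraints interact. Ramp limits tie each device to its own past,
while line limits tie it to the other devices. The signals that can be
followed are the projection of a polytope with one variable per device
and instant. One would expect this projection to grow more complicated
with the network. One would also expect that using all of it requires
the capacity of congested lines to be reassigned among the devices as
the signal evolves. This paper shows that, when the flow limits are
fixed over the regulation period, neither is the case.

\emph{Literature Review:} Our starting point is the work of Srivastava,
Chang and Cort\'es~\cite{SCC}, which asks for abstractions of a
microgrid that respect its internal flow constraints. It proposes
capacity bounds, a cost function and a one-step ramp rate function,
and shows that the ramp rate is piecewise affine on trees. More general
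topologies and AC power flow are left open. Multi-period flexibility
sets are usually approximated from outside~\cite{BT} or
inside~\cite{CZB}, or kept in a lifted form whose size grows with the
network~\cite{RBREF}.

Exact descriptions are known for storage. Evans, Tindemans and
Angeli~\cite{ETA} show that one curve determines and orders the
capabilities of discharge-only fleets without a network. Our comparison
theorem is a counterpart of theirs for networks and for signals that
move in both directions. Mukhi, Loho and Abate~\cite{MLA} show that
network-free fleets with power and energy limits aggregate to
generalized polymatroids, and~\cite{MA} adds radial flow limits by
intersecting with boxes. These models have no ramp limits. A
ramp-limited device does fit~\cite{MLA} if power increments are used as
coordinates. A line limit then bounds partial sums of the coordinates,
however, so the argument of~\cite{MA} does not apply. The ramp
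capability of a fleet as a function of duration is used in~\cite{ZLTSX}
to screen a given dispatch.

Per-device intervals that guarantee network feasibility are known as
operating envelopes~\cite{NA,Petrou}, and serve as inner
approximations. The work~\cite{CCRTV} observes that, in a linear model
with a binding thermal limit, many allocations give the same total
capacity. We show that ramp limits single out the widths of the
intervals. These widths form a lexicographically optimal base in the
sense of Megiddo~\cite{Megiddo} and Fujishige~\cite{Fujishige}. The
tight level sets of such bases and their simultaneous optimality for
many static objectives are classical, see also~\cite{Veinott,SU}. What
we add is a map from the whole feasible set to the resulting box that
preserves total power and never increases the ramping needed. We also
use isotonic regression~\cite{RWD} and a finite case of Strassen's
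coupling theorem~\cite{Strassen}.

\emph{Statement of Contributions:} We work with the flow model
of~\cite{SCC} on an arbitrary graph, under the assumptions listed in
Section~\ref{sec:model}. Our first contribution is an operating
envelope that is fixed in time and loses no trackable signal, together
with a memoryless map that moves any schedule or causal policy into it
(Theorem~\ref{thm:envelope}). Our second contribution classifies
microgrids by what they can track. The capacity interval and the ramp
curve form a complete invariant, and inclusion of trackable sets
reduces to comparing them (Theorem~\ref{thm:compare}). This gives the
smallest equivalent fleet and an exact bid whose size does not depend
on the microgrid (Corollary~\ref{cor:bid}). To our knowledge, no exact
abstraction of this kind was available for ramp limits combined with
line limits, even on trees. Our third contribution concerns other
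network models. For lossy radial AC networks with fixed voltage
magnitudes, we bound the loss of a fixed envelope in terms of marginal
loss factors alone (Theorem~\ref{thm:lossy}). We also identify the
sensitivity matrices that admit exact envelopes for all limits
(Proposition~\ref{prop:laminar}). Examples show that time-varying
limits, and ratios of up to down ramp rates that differ across devices,
cannot be allowed.

\section{Preliminaries}\label{sec:prelims}
We collect here our notation and two standard tools.

\emph{Notation:} Let $\Nn=\{1,\dots,n\}$. For $g\in\real^n$ and
$S\subseteq\Nn$, we write $g[S]=\sum_{i\in S}g_i$. The indicator vector
of $S$ is $\one_S$, and $\one=\one_{\Nn}$, $e_i=\one_{\{i\}}$.
Inequalities, absolute values, minima and $[\,\cdot\,]^+=\max\{\cdot,0\}$
act on vectors by components. For $l\le u$, the box $[l,u]$ is
$\setdef{g}{l\le g\le u}$. The length of an interval $J$ is $|J|$. The
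slopes of a function of one variable are its difference quotients.

\emph{Graph Theory:} The incidence matrix $\M$ of a directed graph has
entry $1$ where an edge leaves a vertex and $-1$ where it enters one. A
circulation is a vector $\omega$ with $\M\omega=0$. Every nonnegative
circulation is a sum of positive flows on simple directed
cycles~\cite[Ch.~3]{AMO}. A family of sets is laminar if any two of its
members are nested or disjoint.

\emph{Isotonic Regression:} Fix positive weights $r\in\real^n$ and an
ordered partition $G_1,\dots,G_k$ of $\Nn$. Let
$\langle a,a'\rangle=\sum_i r_ia_ia_i'$, and let $\av(a;S)$ be the
$r$-weighted mean of $a$ on $S$. Consider the cone of vectors that are
constant on each $G_j$, with values nondecreasing in $j$. The
orthogonal projection $\iso(a)$ onto this cone replaces $a$ by its
weighted mean on each block of a partition that depends on $a$.
Moreover, for $i\in G_j$,
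\begin{equation}\label{eq:maxmin}
  \iso(a)_i=\max_{p\le j}\,\min_{p'\ge j}\,
  \av(a;G_p\cup\dots\cup G_{p'}).
\end{equation}
Both facts can be found in~\cite[Ch.~1]{RWD}.

\section{Frequency Regulation under Ramp and Flow Limits}
This section defines the signals that a microgrid can follow and states
the questions we answer about them.

\subsection{Microgrid Model}\label{sec:model}
A microgrid has $n$ controllable devices placed on the buses of a graph
with incidence matrix $\M$. The tie line is attached to bus~$1$. Let $g$
be the vector of device injections, $E$ the $0/1$ matrix that assigns
each device to its bus, $q$ the vector of loads, $\omega$ the vector of
line flows and $P$ the imported power. The feasible set $K$ consists of
all $g$ for which some $(\omega,P)$ satisfies
\begin{equation}\label{eq:model}
  \begin{gathered}
    \M\omega=Eg-q+Pe_1,\\
    \underline g\le g\le\overline g,\quad
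    \underline\omega\le\omega\le\overline\omega,\quad
    \underline P\le P\le\overline P .
  \end{gathered}
\end{equation}
The device bounds are finite and $K$ is assumed nonempty. Since
$P=\one^\top q-\one^\top g$, the regulation delivered equals the
\emph{output} $x=\one^\top g$ up to a sign and a constant. Device $i$
has ramp limit $r_i>0$, and $R=\diag(r)$. A \emph{fleet} is a microgrid
without network constraints, so that its feasible set is a box.

Model~\eqref{eq:model} is the one in~\cite{SCC}, with no restriction on
the graph. It is exact for lossless radial networks with fixed voltage
magnitudes. On a meshed graph it treats the flows as free variables,
that is, it does not impose Kirchhoff's loop law. We make the following
assumptions throughout.
\begin{enumerate}[({A}1)]
\item Loads and limits are constant over the regulation period. The
  limits may have been tightened to allow for load uncertainty, as
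  in~\cite{SCC}.
\item Ramp limits are the only constraints that couple instants. They
  are the same upward and downward, or differ by a factor common to all
  devices.
\item The aggregator chooses the initial operating point.
\end{enumerate}

\subsection{Trackable Signals}
To treat several notions of time at once, we call a \emph{clock} any
nonempty set $T$ with a function $d:T\times T\to[0,\infty]$. A schedule
$g:T\to\real^n$ is \emph{admissible} if
\begin{equation*}
  g(t)-g(s)\le d(s,t)\,r\qquad\text{for all }s,t\in T .
\end{equation*}
A signal $x:T\to\real$ is \emph{trackable} if it is the output of an
admissible schedule with values in $K$. We denote the set of these
signals by $\X(K)$.

Continuous time corresponds to an interval with $d(s,t)=|s-t|$, and a
period of $H$ steps to $T_H=\{0,\dots,H\}$ with the same $d$. An
asymmetric $d$ gives the common factor in (A2). Clocks also describe
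causal operation. Given a family of signals on $T_H$, let $T$ be the
set of their initial segments. Put $d=1$ between a segment and its
one-step extensions, in both directions, and $d=\infty$ otherwise. Let
$x$ map each segment to its last value. Then $x$ is trackable exactly
when one causal policy tracks the whole family. This is in general more
demanding than tracking each member with foresight, cf.~\cite{LSPV}.

Define $\delta(g,g')=\max_i\,[g_i'-g_i]^+/r_i$, so that admissibility
reads $\delta(g(s),g(t))\le d(s,t)$. A \emph{conversion} from one set of
operating points to another is a map $\Pi$ with
\begin{equation*}
  \one^\top\Pi(g)=\one^\top g,\qquad
  \delta(\Pi(g),\Pi(g'))\le\delta(g,g'),
\end{equation*}
where each $\delta$ uses the ramp limits of its own set. Conversions
can be composed. Applied instant by instant, a conversion turns an
admissible schedule into an admissible schedule with the same output,
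on every clock.

\subsection{Problem Statement}
\textbf{[P1]: Exact operating envelope.} Find a box $Q\subseteq K$ such
that $\X(Q)=\X(K)$ on every clock. We call such a box an \emph{exact
envelope}.

\textbf{[P2]: Exact abstraction.} Find data, of a form that does not
depend on the network, that determine $\X(K)$ and decide when one
microgrid can track all the signals of another.

\section{Exact Microgrid Abstractions}\label{sec:abs}
Both problems are solved in terms of two objects. The \emph{capacity
interval} is $I_K=\setdef{\one^\top g}{g\in K}$. The \emph{ramp curve}
is, for $t\ge0$,
\begin{equation}\label{eq:curve}
  \varphi_K(t)=\max_{g,g'\in K}
  \setdef{\one^\top(g'-g)}{|g'-g|\le t\,r}.
\end{equation}
Each value of $\varphi_K$ is given by a linear program, and
$\varphi_K(t)=|I_K|$ for large $t$. A box $Q=[l,u]$ has \emph{widths}
$b=u-l$, \emph{sweep times} $\tau=R^{-1}b$, and ramp curve
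\begin{equation}\label{eq:boxcurve}
  \varphi_Q(t)=\sum_{i=1}^n\min\{b_i,t\,r_i\}.
\end{equation}
All proofs are in the Appendix.

\subsection{Operating Envelope}
The \emph{level sets} of a box $Q$ are the sets
$\setdef{i}{\tau_i\le t}$, $t\in\real$. Define
\begin{equation*}
  \widehat Q=\setdef{g}{l[S]\le g[S]\le u[S]\text{ for all level
  sets }S}.
\end{equation*}
This set is usually much larger than $Q$, because it lets slow devices
use the range left free by fast ones. The key fact is that this freedom
does not help to track any signal. Below, $\iso$ refers to the
partition of the devices into groups of equal sweep time, in increasing
order.

\begin{lemma}\longthmtitle{Conversion by two isotonic
    regressions}\label{lem:iso}
  For any box $Q=[l,u]$, the map
  \begin{equation}\label{eq:Pi}
    \Pi(g)=u-R\,\iso\!\big(\tau-\iso(R^{-1}(g-l))\big)
  \end{equation}
  is a conversion from $\widehat Q$ to $Q$. It fixes every point of the
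  segment from $l$ to $u$. For every convex $h:\real\to\real$ and all
  $g,g'$,
  \begin{equation}\label{eq:jensen}
    \sum_i r_i\,h\Big(\frac{\Pi(g')_i-\Pi(g)_i}{r_i}\Big)\le
    \sum_i r_i\,h\Big(\frac{g_i'-g_i}{r_i}\Big).
  \end{equation}
\end{lemma}

To solve [P1], it is therefore enough to find a box with
$Q\subseteq K\subseteq\widehat Q$. Its corners have to attain the two
capacity bounds. There are usually many such points, and we take the
closest pair:
\begin{equation}\label{eq:qp}
  \begin{aligned}
    &\min_{l,u\in K}&&\sum_{i=1}^n (u_i-l_i)^2/r_i\\
    &\;\;\text{s.t.}&&\one^\top l=\min I_K,\quad \one^\top u=\max I_K .
  \end{aligned}
\end{equation}

\begin{theorem}\longthmtitle{Every microgrid has an exact
    envelope}\label{thm:envelope}
  Let $K$ be given by~\eqref{eq:model} on any graph, and let $(l,u)$
  solve~\eqref{eq:qp}. Then $l\le u$, and $Q=[l,u]$ satisfies
  $Q\subseteq K\subseteq\widehat Q$. Consequently, \eqref{eq:Pi} is a
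  conversion from $K$ to $Q$, and
  \begin{equation*}
    \X(K)=\X(Q)\qquad\text{on every clock.}
  \end{equation*}
\end{theorem}

After solving~\eqref{eq:qp} once, the aggregator can dispatch the
devices as if they shared a single bus. Any family of signals that a
causal policy could track using the whole network is still tracked by a
causal policy.

\begin{remark}\longthmtitle{Mileage and cost}
  With $h=|\cdot|$, inequality~\eqref{eq:jensen} says that the
  conversion never increases the total mileage of the devices. We make
  no such claim for general generation costs, since $Q$ need not
  contain the cheapest dispatch for a given output. \hfill$\bullet$
\end{remark}

\begin{remark}\longthmtitle{Initial operating point}
  Assumption (A3) is needed only for one preparatory move. From any
  $g^0\in K$, the microgrid can travel along a segment to $\Pi(g^0)$
  without changing the tie line power. Every signal that could be
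  tracked in $K$ starting at $g^0$ can be tracked in $Q$ starting at
  $\Pi(g^0)$. \hfill$\bullet$
\end{remark}

The next result shows that the widths found above are the only ones
that work. It applies to any convex feasible set, including those with
linearized voltage limits or the DC loop law.

\begin{proposition}\longthmtitle{Test for exactness and uniqueness of
    the widths}\label{prop:test}
  Let $K\subset\real^n$ be compact and convex, and let $Q=[l,u]$ be a
  box in $K$. The following are equivalent: (i) $Q$ is an exact
  envelope; (ii) $\varphi_Q=\varphi_K$; (iii) $K\subseteq\widehat Q$.
  If they hold, then $(l,u)$ solves~\eqref{eq:qp}, and all solutions
  of~\eqref{eq:qp} have the same difference $u-l$.
\end{proposition}

\subsection{Comparison of Microgrids}
The ramp curve records only the best single ramp of each duration. It
nevertheless decides every question of inclusion between trackable
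sets.

\begin{theorem}\longthmtitle{Capacity interval and ramp curve form a
    complete invariant}\label{thm:compare}
  Let $A$ and $B$ be the feasible sets of two microgrids of the
  form~\eqref{eq:model}, each with its own graph, devices and ramp
  limits. The following are equivalent:
  \begin{enumerate}[(i)]
  \item $I_B\subseteq I_A$ and $\varphi_B\le\varphi_A$;
  \item there is a conversion from $B$ to $A$;
  \item $\X(B)\subseteq\X(A)$ on every clock;
  \item $\X(B)\subseteq\X(A)$ on every clock with two instants.
  \end{enumerate}
\end{theorem}

For instance, a bid consisting of an interval $J$ with $|J|>0$ and a
constant ramp rate $\rho>0$ describes a one-device fleet. Since
$\varphi_K$ is concave, the microgrid can honor this bid on every clock
if and only if $J\subseteq I_K$ and $\varphi_K(|J|/\rho)\ge|J|$.

Given a clock and a function $\varphi$ of the
form~\eqref{eq:boxcurve}, let $\C(\varphi)$ be the set of signals that
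are trackable by some fleet with ramp curve $\varphi$. This set is
invariant under the addition of constants, and obeys the following
rules.

\begin{lemma}\longthmtitle{Calculus of ramp curves}\label{lem:calc}
  On every clock:
  \begin{enumerate}[(i)]
  \item $\C(\varphi)+\C(\varphi')\subseteq\C(\varphi+\varphi')$, and
    $\eta\,\C(\varphi)=\C(\eta\varphi)$ for $\eta>0$. If
    $\varphi\le\varphi'$, then $\C(\varphi)\subseteq\C(\varphi')$.
  \item If $x\in\C(\varphi)$ takes values in a compact interval $J$,
    then $x\in\C(\min\{\varphi,|J|\})$. For every microgrid,
    \begin{equation*}
      \X(K)=\setdef{x\in\C(\varphi_K)}{x(T)\subseteq I_K}.
    \end{equation*}
  \item If $x\in\C(\varphi)$, and $\psi:\real\to\real$ is convex or
    concave with slopes in $[0,\eta]$, $\eta>0$, then
    $\psi\circ x\in\C(\eta\varphi)$.
  \end{enumerate}
\end{lemma}

\subsection{Exact Bids}
We can now solve [P2] with a description whose size depends only on the
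number of regulation steps.

\begin{corollary}\longthmtitle{Smallest equivalent fleet and exact
    bid}\label{cor:bid}
  Let $K$ be given by~\eqref{eq:model}.
  \begin{enumerate}[(i)]
  \item Suppose $\varphi_K$ has $k\ge1$ breakpoints in $(0,\infty)$.
    Some fleet of $k$ devices has the same trackable signals as $K$ on
    every clock, and no microgrid with fewer devices does.
  \item For $H\ge1$, let $s_j=\varphi_K(j)-\varphi_K(j-1)$ for
    $1\le j\le H$, and $s_{H+1}=0$. A signal $x:T_H\to I_K$ is
    trackable if and only if
    \begin{equation}\label{eq:bid}
      x(t)=c+\sum_{j=1}^H(s_j-s_{j+1})\,a_j(t)
    \end{equation}
    for a constant $c$ and sequences $a_j:T_H\to[0,j]$ with
    $|a_j(t)-a_j(t-1)|\le1$.
  \item On $T_H$, two microgrids satisfy $\X(B)\subseteq\X(A)$ if and
    only if $I_B\subseteq I_A$ and $\varphi_B(j)\le\varphi_A(j)$ for
    $j=1,\dots,H$.
  \end{enumerate}
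\end{corollary}

Thus the two endpoints of $I_K$ and the values
$\varphi_K(1),\dots,\varphi_K(H)$ determine $\X(K)$ on $T_H$. They are
also determined by it, so this bid discloses nothing about the
microgrid beyond what it can track.

\begin{remark}\longthmtitle{Polymatroid structure}
  By~\cite[Theorem~3]{MLA}, a Minkowski sum of nonempty sets defined by
  bounds on coordinates and on their initial partial sums is a
  generalized polymatroid. In the coordinates
  $x(0),\,x(1)-x(0),\dots,x(H)-x(H-1)$, the set $\X(Q)$ is such a sum.
  Theorem~\ref{thm:envelope} therefore shows that $\X(K)$ is a
  generalized polymatroid in these coordinates. \hfill$\bullet$
\end{remark}

\section{Beyond the Lossless Flow Model}
We next examine what remains true when the lines have losses, or when
the constraints are not flow limits.

\subsection{Radial AC Networks with Losses}
Consider a line with conductance $G\ge0$, absolute susceptance $Y>0$
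and unit voltage magnitude at both ends, cf.~\cite{LTZ}. At angle
difference $\vartheta$, the powers sent and received are
$Y\sin\vartheta\pm G(1-\cos\vartheta)$. Suppose that
$|\vartheta|\le\Theta<\pi/2$ and $\epsilon=(G/Y)\tan\Theta<1$. The
derivative of the received power with respect to the sent power is
\begin{equation*}
  \frac{Y-G\tan\vartheta}{Y+G\tan\vartheta}\in
  \Big[\frac{1-\epsilon}{1+\epsilon},\frac{1+\epsilon}{1-\epsilon}\Big],
\end{equation*}
and it decreases with $\vartheta$. The received power is thus an
increasing concave function of the sent power. We extend this function
along its tangents to all of $\real$.

Radial networks of such lines are covered by the following model. The
devices are the leaves of a rooted tree. Every other vertex $v$ has a
convex or concave function $\psi_v:\real\to\real$ with slopes in
$[\underline\eta_v,\overline\eta_v]\subset(0,\infty)$, which also
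accounts for the load at $v$. The power that a vertex delivers to its
parent is
\begin{equation}\label{eq:lossy}
  F_i(g)=g_i,\qquad
  F_v(g)=\psi_v\Big(\sum_{c\text{ child of }v}F_c(g)\Big).
\end{equation}
The feasible set $K$ is defined by $F_v(g)\in J_v$ at every vertex,
leaves included, for given compact intervals $J_v$. It need not be
convex. The output is now $F=F_{\mathrm{root}}$, and in this subsection
$\X$ refers to this output. Let $\underline\gamma_i$ and
$\overline\gamma_i$ be the products of the $\underline\eta_v$ and of
the $\overline\eta_v$ over the ancestors of device $i$. They bound its
marginal loss factor. Put
$\kappa=\max_i\overline\gamma_i/\underline\gamma_i$ and, for a box with
widths $b$,
\begin{equation*}
  \varphi^-(t)=\sum_i\underline\gamma_i\min\{b_i,tr_i\},\quad
  \varphi^+(t)=\sum_i\overline\gamma_i\min\{b_i,tr_i\}.
\end{equation*}

\begin{theorem}\longthmtitle{Envelopes for lossy radial
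    networks}\label{thm:lossy}
  In the model~\eqref{eq:lossy}, let $K$ be nonempty. There is a box
  $Q\subseteq K$ with $F(Q)=F(K)$ such that, on every clock and for
  every signal $x$ with values in $F(K)$,
  \begin{equation*}
    x\in\C(\varphi^-)\Rightarrow x\in\X(Q)\Rightarrow
    x\in\X(K)\Rightarrow x\in\C(\varphi^+).
  \end{equation*}
  In particular, if $x\in\X(K)$ and $x_0\in F(K)$, then
  $x_0+(x-x_0)/\kappa\in\X(Q)$.
\end{theorem}

For AC lines, $\kappa$ equals to first order $1+4\sum\epsilon$, with
the sum taken along the worst path to the root. It does not otherwise
depend on the number of devices, and it does not depend on their ramp
limits or on the horizon.

\begin{remark}\longthmtitle{Distributed computation}
  Without losses, the loads can be absorbed in the intervals $J_v$ and
  each $\psi_v$ is the identity. The construction in the proof then
  gives
  \begin{equation*}
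    I_v=J_v\cap\sum_c I_c,\qquad
    \varphi_v=\min\Big\{\sum_c\varphi_c,\,|I_v|\Big\}
  \end{equation*}
  for the interval and curve of the subtree at $v$. The exact
  abstraction of a radial microgrid is thus obtained with one message
  from each vertex to its parent. \hfill$\bullet$
\end{remark}

\subsection{General Linear Constraints}
Linearized voltage limits and DC power flow lead to sets
\begin{equation}\label{eq:sens}
  K=\setdef{g}{\underline g\le g\le\overline g,\;
    \underline y\le Wg\le\overline y}
\end{equation}
with a sensitivity matrix $W$, and with output $\one^\top g$.
Proposition~\ref{prop:test} tests a given box in a given instance. A
guarantee for all instances is possible only if $W$ describes radial
flow limits.

\begin{proposition}\longthmtitle{Sensitivity matrices that admit exact
    envelopes}\label{prop:laminar}
  Fix $W$. Every nonempty set~\eqref{eq:sens} has an exact envelope for
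  every $r$ if and only if the nonzero rows of $W$ are multiples of the
  indicator vectors of a laminar family.
\end{proposition}

\section{Examples}
The first example illustrates the abstractions. The other two show that
(A1) and the condition on ramp ratios in (A2) cannot be dropped.

\emph{A congested lateral:} Take $g_1\in[0,2]$, $g_2,g_3\in[0,15]$,
$r=(1,1,2)$ and the line limit $g_2+g_3\le15$. Problem~\eqref{eq:qp}
gives $l=0$ and $u=(2,5,10)$. Hence $I_K=[0,17]$ and
\begin{equation*}
  \varphi_K(t)=\min\{2,t\}+\min\{15,3t\}.
\end{equation*}
The point $(0,15,0)\in K$ is converted to $(3/2,9/2,9)$. Splitting the
line equally between its two devices would keep $I_K$, but would lower
the ramp over five steps from $17$ to $14.5$.

Every single step of size at most $4$ within $I_K$ is trackable, yet
$(0,4,8,12)$ is not, because $\varphi_K(3)=11$. So no one-step ramp
rate function describes $\X(K)$. Pairwise bounds do not
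replace~\eqref{eq:bid} either. The signal $(0,4,8,8,12,16)$ satisfies
$|x(t)-x(s)|\le\varphi_K(|t-s|)$, but it forces $g_1(2)=2$ and
$g_1(3)=0$, which violates the ramp limit.

\emph{Unequal ramp ratios:} Take $g\in[0,1]^2$ with $g_1+g_2\le1$,
upward rates $(2,1)$ and downward rates $(1,2)$. The output can rise
from $0$ to $1$ in time $1/3$, but only by ending at $(2/3,1/3)$. It
can fall from $1$ to $0$ in time $1/3$, but only by starting at
$(1/3,2/3)$. No box in $K$ contains both points.

\emph{Time-varying limits:} Take two devices in $[-2,2]$ with unit ramp
limits on $T_2$. Let the line limits impose only $g_2(0)=0$,
$g_1(1)+g_2(1)=0$ and $g_1(2)=0$. Then $(2,0,0)$ and $(0,0,2)$ are
trackable, and $(2,0,2)$ is not. No fleet has this trackable set, even
with time-varying bounds. Indeed, if all its signals vanished at
instant~$1$, then every device would have a fixed value there, and the
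two schedules could be spliced at that instant.

\section{Conclusions}
In the lossless flow model and under (A1)--(A3), a ramp-limited
microgrid can track exactly the same signals as its own devices can
after a fixed derating, with the network removed. This holds for every
horizon and for causal operation. The capacity interval and the ramp
curve classify such microgrids and give an exact bid of $H+2$ numbers.
On lossy radial networks with fixed voltage magnitudes, a fixed
envelope keeps all the capacity and keeps every signal up to the factor
$\kappa$. Our results do not cover energy limits or general generation
costs, and exact envelopes can fail to exist under voltage limits or
the loop law. Finding the best abstractions in those cases remains
open.

\appendix
The proofs appear in the order of the statements, together with two
auxiliary lemmas.

\subsection*{Proof of Lemma~\ref{lem:iso}}
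Call a matrix $D$ \emph{averaging} if $D\ge0$, $D\one=\one$ and
$r^\top D=r^\top$. Products and convex combinations of averaging
matrices are averaging, and so is the matrix that takes weighted means
on the blocks of a partition. We use three properties of $\iso$.

(a) \emph{For all $a,a'$ there is an averaging $D$ with
$\iso(a')-\iso(a)=D(a'-a)$.} By~\eqref{eq:maxmin}, $\iso$ is continuous
and piecewise affine on the segment from $a$ to $a'$. At each point it
agrees with one of finitely many block-mean matrices. On each affine
piece, one of these matrices agrees with it at two points, hence on the
whole piece. Adding the increments over the pieces proves the claim. In
particular, $\iso$ preserves order, and $r^\top\iso(a)=r^\top a$
because $\iso(0)=0$.

(b) \emph{If $\langle a,\one_S\rangle\ge0$ for all level sets $S$, then
$\iso(a)\ge0$.} This follows by taking $p=1$ in~\eqref{eq:maxmin}.

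(c) \emph{For every level set $S$,
$\langle\iso(a),\one_S\rangle\le\langle a,\one_S\rangle$.} Indeed,
$-\one_S$ belongs to the cone, and the residual $a-\iso(a)$ has a
nonpositive inner product with every element of the cone.

Let $g\in\widehat Q$, $a=R^{-1}(g-l)$ and $c=\tau-\iso(a)$. The
definition of $\widehat Q$ says that
$0\le\langle a,\one_S\rangle\le\langle\tau,\one_S\rangle$ for all level
sets. By (b), $c\le\tau$. By (c), $\langle c,\one_S\rangle\ge0$ for all
level sets. Since $\tau$ belongs to the cone, (b) and (a) give
\begin{equation*}
  0\le\iso(c)\le\iso(\tau)=\tau .
\end{equation*}
Hence $\Pi(g)=u-R\iso(c)$ lies in $Q$. Moreover,
\begin{equation*}
  \one^\top\Pi(g)=\one^\top u-r^\top\tau+r^\top a=\one^\top g .
\end{equation*}
Applying (a) twice, we find an averaging $D$ with
\begin{equation*}
  R^{-1}(\Pi(g')-\Pi(g))=D\,R^{-1}(g'-g).
\end{equation*}
Each component on the left is a convex combination of the components of
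$R^{-1}(g'-g)$, so $\Pi$ does not increase $\delta$. Jensen's
inequality and $r^\top D=r^\top$ give~\eqref{eq:jensen}. Finally, if
$a=\theta\tau$ with $\theta\in[0,1]$, then $a$ and $c=(1-\theta)\tau$
belong to the cone, and $\Pi(g)=g$. \hfill$\blacksquare$

\begin{auxlemma}\longthmtitle{Elementary exchanges}\label{lem:exchange}
  Let $K$ be given by~\eqref{eq:model} and $g,g'\in K$. Then $g'-g$ is
  a finite sum of vectors $z^k$, each a positive multiple of $e_i$,
  $-e_j$ or $e_i-e_j$ with $g_i'>g_i$ and $g_j'<g_j$, such that
  $g+\sum_k\lambda_kz^k\in K$ for all $\lambda_k\in[0,1]$.
\end{auxlemma}
\begin{proof}
  Add a ground vertex, with an edge carrying $g_i$ to the bus of each
  device $i$ and an edge carrying $P$ to bus~$1$. Take solutions
  of~\eqref{eq:model} for $g$ and $g'$. The loads cancel, so their
  difference is a circulation in the enlarged graph. Reverse the edges
  on which it is negative, and decompose it into simple directed
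  cycles. If any fractions of these cycle flows are added to the first
  solution, every edge variable stays between its values in the two
  solutions, so all limits hold. A simple cycle leaves the ground at
  most once and enters it at most once. Its device component is
  therefore zero or of the stated form. Let the $z^k$ be the nonzero
  ones.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:envelope}}
The first step is the exchange argument for lexicographically optimal
bases~\cite{Fujishige}, applied at both corners. Let
$\tau=R^{-1}(u-l)$, whose signs are not yet known, and let
$S=\setdef{i}{\tau_i\le t}$. We claim that
\begin{equation}\label{eq:tight}
  l[S]\le g[S]\le u[S]\qquad\text{for all }g\in K .
\end{equation}
Suppose $g[S]>u[S]$ and apply Lemma~\ref{lem:exchange} to $g-u$. Some
term $z$ has $z[S]>0$. It is a positive multiple of $e_i$ or of
$e_i-e_j$, with $i\in S$ and $j\notin S$. The first case contradicts
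$\one^\top u=\max I_K$. In the second case,
$(l,u+\varepsilon(e_i-e_j))$ is feasible in~\eqref{eq:qp} for small
$\varepsilon>0$. The objective has derivative $2(\tau_i-\tau_j)<0$ at
$\varepsilon=0$, which contradicts optimality.

Suppose next that $g[S]<l[S]$. The decomposition of $g-l$ then contains
a positive multiple of $-e_j$ or of $e_i-e_j$, with $j\in S$ and
$i\notin S$. The first case contradicts $\one^\top l=\min I_K$. In the
second case, moving $l$ along $e_i-e_j$ changes the objective at rate
$2(\tau_j-\tau_i)<0$. This proves~\eqref{eq:tight}.

The set $S=\setdef{i}{\tau_i<0}$ is of the above form, so
$l[S]\le u[S]$. It must therefore be empty, that is, $l\le u$. Now
\eqref{eq:tight} says that $K\subseteq\widehat Q$. Since $u-l\ge0$, its
decomposition in Lemma~\ref{lem:exchange} contains only multiples of
the vectors $e_i$. The points $l+\sum_k\lambda_kz^k$ then fill $Q$, so
$Q\subseteq K$. This gives $\X(Q)\subseteq\X(K)$, and
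Lemma~\ref{lem:iso} gives the reverse inclusion. \hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:test}}
Lemma~\ref{lem:iso} shows that (iii) implies (i). The value
$\varphi_K(t)$ is the largest increment of a trackable signal on two
instants at distance $t$, so (i) implies (ii).

Assume (ii), and let $S$ be a nonempty level set. Choose $t>0$ with
$\tau_i<t$ on $S$ and $\tau_i>t$ outside $S$. Define $g^\pm\in Q$ by
$g_i^+=u_i$ and $g_i^-=l_i$ on $S$, and by
$g_i^\pm=(l_i+u_i\pm tr_i)/2$ outside $S$. Then
$\one^\top(g^+-g^-)=\varphi_Q(t)$. Given $g\in K$, add
$\varepsilon(g-g^+)$ to $g^+$, and add the same vector to $g^-$ in the
coordinates outside $S$ only. The first point stays in $K$ by
convexity. For small $\varepsilon>0$ the second stays in $Q$, since the
coordinates that change are interior. The constraint
in~\eqref{eq:curve} still holds, because it was strict on $S$ and the
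difference is unchanged elsewhere. Therefore
\begin{equation*}
  \varphi_Q(t)+\varepsilon(g[S]-u[S])\le\varphi_K(t),
\end{equation*}
and $g[S]\le u[S]$. Exchanging the roles of $g^+$ and $g^-$ gives
$g[S]\ge l[S]$. This proves (iii).

Assume (iii), and let $S_1\subset\dots\subset S_k=\Nn$ be the nonempty
level sets, corresponding to the sweep times $t_1<\dots<t_k$. The
condition for $S_k$ shows that $(l,u)$ is feasible in~\eqref{eq:qp}.
For any other feasible pair, put $w=u'-l'-b$. Then $w[S_j]\le0$ for all
$j$ and $w[S_k]=0$. Summation by parts gives
\begin{equation*}
  \tau^\top w=-\sum_{j<k}(t_{j+1}-t_j)\,w[S_j]\ge0 .
\end{equation*}
The objective at $(l',u')$ exceeds that at $(l,u)$ by
$2\tau^\top w+\sum_iw_i^2/r_i$, which is positive unless $w=0$.
\hfill$\blacksquare$

\begin{auxlemma}\longthmtitle{Restriction to a
    subinterval}\label{lem:shrink}
  Let $Q$ be a box and $J\subseteq I_Q$ a nonempty closed interval.
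  There is a box $Q^J\subseteq Q$ with capacity interval $J$ and ramp
  curve $\min\{\varphi_Q,|J|\}$, and a conversion from
  $\setdef{g\in Q}{\one^\top g\in J}$ to $Q^J$.
\end{auxlemma}
\begin{proof}
  Choose $\theta\ge0$ with $\varphi_Q(\theta)=|J|$ and let
  $b'=\min\{b,\theta r\}$. Since $\one^\top(b-b')=|I_Q|-|J|$, there is
  $s\in[0,1]$ such that $l'=l+s(b-b')$ has $\one^\top l'=\min J$. The
  box $Q^J=[l',l'+b']$ lies in $Q$, has interval $J$, and has curve
  $\varphi_Q(\min\{t,\theta\})$, as required. Each of its level sets
  other than $\Nn$ contains only devices with $\tau_i<\theta$, whose
  intervals have not changed. So every $g\in Q$ with $\one^\top g\in J$
  satisfies all the level set inequalities of $Q^J$, and
  Lemma~\ref{lem:iso} applies.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:compare}}
The implications
(ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(i) follow from the
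definitions. Assume (i). By Theorem~\ref{thm:envelope}, we may replace
$A$ and $B$ by their exact envelopes. Since $\varphi_B\le|I_B|$,
Lemma~\ref{lem:shrink} lets us shrink $A$ so that $I_A=I_B$ while
keeping $\varphi_B\le\varphi_A$. Let $w$ be the length of this
interval. The case $w=0$ is trivial. Devices of zero width only add
constants, so we leave them out and translate both boxes to have lower
corner zero.

Put $\sigma_i=r_i/b_i$ in each fleet. Let $\mathcal P$ be the set of
nonnegative matrices $\pi$ with row sums $b^A$ and column sums $b^B$.
We claim that some $\pi\in\mathcal P$ satisfies
\begin{equation}\label{eq:coupling}
  \pi\sigma^B\le r^A .
\end{equation}
Given the claim, define $\Pi(g)_i=\sum_j\pi_{ij}g_j/b_j^B$. The row
sums show that $\Pi$ maps $B$ to $A$. The column sums show that it
preserves output, and~\eqref{eq:coupling} shows that it does not
increase $\delta$. This proves (ii).

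The claim is a finite case of Strassen's theorem~\cite{Strassen}, and
we include a proof. For either fleet and $m\in[0,w]$, linear
programming duality gives
\begin{align*}
  L(m)&:=\min\setdef{\sigma^\top y}{0\le y\le b,\;\one^\top y=m}\\
  &=\sup_{s>0}\Big(sm-\sum_ib_i[s-\sigma_i]^+\Big)\\
  &=\sup_{s>0}\,s\big(m-w+\varphi(1/s)\big).
\end{align*}
Hence $L_B\le L_A$. Fix a vector $\lambda\ge0$. Order the devices of
$A$ by decreasing $\lambda_i$ and those of $B$ by increasing
$\sigma_j^B$. Fill $\pi\in\mathcal P$ row by row, always drawing on the
first column whose sum has not yet been reached. With
$m_k=\sum_{i\le k}b_i^A$, the first $k$ rows add up to a minimizer for
$L_B(m_k)$. Thus
\begin{equation*}
  \sum_{i\le k}(\pi\sigma^B)_i=L_B(m_k)\le L_A(m_k)\le
  \sum_{i\le k}r_i^A .
\end{equation*}
Summation by parts gives $\lambda^\top(\pi\sigma^B-r^A)\le0$. As
$\lambda\ge0$ was arbitrary, the compact convex set
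$\setdef{\pi\sigma^B-r^A}{\pi\in\mathcal P}$ cannot be strictly
separated from the nonpositive orthant. The two sets therefore meet,
which is~\eqref{eq:coupling}. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:calc}}
(i) The first two rules follow by joining fleets and by scaling their
boxes and ramp limits. Let $\varphi\le\varphi'$. The supremum of a ramp
curve is the length of the capacity interval. A fleet with curve
$\varphi'$ can thus be translated so that its interval contains that of
a given fleet with curve $\varphi$. Theorem~\ref{thm:compare} then
applies.

(ii) Let $x$ be tracked by a fleet $Q$ with curve $\varphi$. By
Lemma~\ref{lem:shrink}, it is tracked by $Q^{J\cap I_Q}$, whose
interval lies in $J$ and whose curve is at most $\min\{\varphi,|J|\}$.
With (i), this gives the first claim. Taking $\varphi=\varphi_K$ and
$J=I_K$ and applying Theorem~\ref{thm:compare} gives the inclusion
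$\supseteq$ in the second claim. The inclusion $\subseteq$ follows from
Theorem~\ref{thm:envelope}.

(iii) By scaling, assume $\eta=1$. Let $x\in\X(Q)$ with
$\varphi_Q=\varphi$ and $I_Q=[\alpha,\beta]$. We first show that
$\max\{x,c\}\in\X(Q)$ for every $c\in I_Q$. Take the conversion of
Lemma~\ref{lem:shrink} for $J=[c,\beta]$. It sends every point with
output $c$ to the lower corner of $Q^J$, the only point of $Q^J$ with
that output. Extend it to $Q$ by sending all points with smaller output
to the same corner. The extension does not increase $\delta$. Indeed,
if two points have outputs on opposite sides of $c$, replace the lower
one by the point with output $c$ on the segment between them. This
leaves the images unchanged and does not increase $\delta$. Applying
the extended map to a schedule for $x$ gives a schedule for
$\max\{x,c\}$.

Let $\psi$ be convex. Interpolate it linearly at nodes
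$\alpha=c_0<\dots<c_p=\beta$, with slopes $s_1\le\dots\le s_p$, and put
$s_0=0$, $s_{p+1}=1$. On $I_Q$, the interpolant equals
\begin{equation*}
  \psi(\beta)-\beta+\sum_{j=0}^p(s_{j+1}-s_j)\max\{\,\cdot\,,c_j\},
\end{equation*}
and the sum is a convex combination. The admissible schedules in $Q$
form a convex set that is compact for pointwise convergence, so $\X(Q)$
is convex and pointwise closed. Refining the nodes gives
$\psi\circ x-\psi(\beta)+\beta\in\X(Q)$, and hence
$\psi\circ x\in\C(\varphi)$. For concave $\psi$, the same argument
applies with $\min\{x,c\}$ and $J=[\alpha,c]$. \hfill$\blacksquare$

\subsection*{Proof of Corollary~\ref{cor:bid}}
(i) The breakpoints of $\varphi_K$ are the distinct positive sweep
times of an exact envelope. Merge devices with equal positive sweep
times by adding their intervals and ramp limits, and absorb the devices
of zero width as a translation. The result has $k$ devices and the same
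interval and curve, so Theorem~\ref{thm:compare} applies. Any
equivalent microgrid has the same curve. By
Theorem~\ref{thm:envelope} and~\eqref{eq:boxcurve}, it has at least $k$
devices.

(ii) Let $\varphi=\min\{\varphi_K,\varphi_K(H)\}$. Its linear
interpolant at the integers is
\begin{equation*}
  \tilde\varphi(t)=\sum_{j=1}^H(s_j-s_{j+1})\min\{j,t\},
\end{equation*}
and the coefficients are nonnegative. By Theorem~\ref{thm:compare},
fleets with the same curve track the same signals up to translation. So
the signals~\eqref{eq:bid} are exactly those in $\C(\tilde\varphi)$.
Concavity gives $\tilde\varphi\le\varphi_K$, and Lemma~\ref{lem:calc}
shows that those with values in $I_K$ are trackable.

Conversely, a trackable signal on $T_H$ takes values in an interval of
length $\varphi_K(H)$. By Lemma~\ref{lem:calc}(ii), some fleet with
curve $\varphi$ tracks it. Consider one of its devices, normalized to
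have unit ramp limit and a schedule $a$ in $[0,j+\theta]$, where $j$ is
an integer and $0\le\theta<1$. We have
\begin{equation*}
  a=\int_0^{1-\theta}\lfloor a+s\rfloor\,ds+
  \int_{1-\theta}^1\lfloor a+s\rfloor\,ds .
\end{equation*}
Each sequence $\lfloor a+s\rfloor$ changes by at most one per step. For
almost every $s$, it lies in $[0,j]$ in the first integral and in
$[0,j+1]$ in the second. So $a$ is tracked by a fleet with curve
$(1-\theta)\min\{j,t\}+\theta\min\{j+1,t\}$, which is the interpolant
of $\min\{j+\theta,t\}$ at the integers. Summing over the devices gives
$x\in\C(\tilde\varphi)$.

(iii) The conditions give $\tilde\varphi_B\le\tilde\varphi_A$, so they
are sufficient by (ii) and Lemma~\ref{lem:calc}(i). For necessity,
constant signals give $I_B\subseteq I_A$. Next, move linearly in $j$
steps between two points that attain $\varphi_B(j)$, and then stay. If
$A$ tracks the resulting signal, then
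$\varphi_A(j)\ge\varphi_B(j)$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:lossy}}
A subscript $v$ refers to the subtree rooted at $v$. When we work in a
subtree, the products $\underline\gamma_i,\overline\gamma_i$ are taken
within it. Each $F_v$ is continuous, and induction on the tree shows
that, for $g\le g'$,
\begin{equation}\label{eq:slopes}
  \underline\gamma^\top(g'-g)\le F_v(g')-F_v(g)\le
  \overline\gamma^\top(g'-g).
\end{equation}

\emph{Step 1: construction of the box.} We construct boxes
$Q_v\subseteq K_v$ with $F_v(Q_v)=F_v(K_v)=:I_v$, starting from
$Q_i=J_i$ at the leaves. For another vertex $v$, let $[l,u]$ be the
product of the boxes of its children, with widths $b$. Then
$I_v=J_v\cap\psi_v(\sum_cI_c)$ is a nonempty interval $[\alpha,\beta]$
contained in $[F_v(l),F_v(u)]$. For $\theta\ge0$ and $s\in[0,1]$, put
\begin{equation*}
  z=[b-\theta r]^+,\quad l'=l+sz,\quad u'=u-(1-s)z .
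\end{equation*}
The box $[l',u']$ lies in $[l,u]$ and has widths $\min\{b,\theta r\}$.
The pairs $(\theta,s)$ with
\begin{equation}\label{eq:cover}
  F_v(l')\le\alpha,\qquad F_v(u')\ge\beta
\end{equation}
form a closed set, which contains all pairs with large $\theta$. Take
one with the least $\theta$.

We claim that equality holds in both parts of~\eqref{eq:cover}. If
$\theta=0$, this follows from $l'=u'$ and $\alpha\le\beta$. Let
$\theta>0$ and suppose $F_v(u')>\beta$. If $sz\ne0$, a small decrease
of $s$ makes both inequalities strict by~\eqref{eq:slopes}, and then
$\theta$ can be decreased. If $sz=0$, we can set $s=0$ without changing
the box. Then $l'=l$ for every $\theta$, and again $\theta$ can be
decreased. Both cases contradict minimality. The case $F_v(l')<\alpha$
is symmetric. Thus $Q_v=[l',u']$ satisfies
$F_v(Q_v)=I_v\subseteq J_v$, and so $Q_v\subseteq K_v$. Let $Q$ be the
box at the root.

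\emph{Step 2: outer bound.} We show by induction that
$\X(K_v)\subseteq\C(\varphi_v^+)$, where $\varphi^+_v$ is computed from
$Q_v$. This is clear at the leaves. Otherwise, a signal $x\in\X(K_v)$
has the form $\psi_v(\sum_cx_c)$ with $x_c\in\X(K_c)$, and takes values
in $I_v$. Lemma~\ref{lem:calc} gives $x\in\C(\varphi)$ with
\begin{equation*}
  \varphi=\min\Big\{\overline\eta_v\sum_c\varphi_c^+,\;
  \beta-\alpha\Big\}.
\end{equation*}
For $t\le\theta$, the first term equals $\varphi_v^+(t)$. For
$t\ge\theta$, \eqref{eq:slopes} gives
$\beta-\alpha\le\overline\gamma^\top(u'-l')=\varphi_v^+(t)$. Hence
$\varphi\le\varphi_v^+$ and $x\in\C(\varphi_v^+)$.

\emph{Step 3: inner bound.} We show by induction that, for \emph{any}
box $Q'$ for the devices below $v$, with $\varphi_v^-$ computed from
$Q'$, every $x\in\C(\varphi_v^-)$ with values in $F_v(Q')$ is the
output of an admissible schedule in $Q'$. At a leaf this is
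Lemma~\ref{lem:calc}(ii). Otherwise, write $Q'=\prod_cQ_c'$. The
inverse of $\psi_v$ is convex or concave, with slopes in
$[0,1/\underline\eta_v]$. By Lemma~\ref{lem:calc}(iii), the signal
$y=\psi_v^{-1}\circ x$ belongs to $\C(\sum_c\varphi_c^-)$. It takes
values in $\sum_cF_c(Q_c')$.

Let $w_c=\sup\varphi_c^-$. By~\eqref{eq:slopes},
$w_c\le|F_c(Q_c')|$. The range of $y$ has diameter at most
$\sum_cw_c$, so it lies in a subinterval of $\sum_cF_c(Q_c')$ of that
length. Every such subinterval is a sum of intervals
$J_c'\subseteq F_c(Q_c')$ of lengths $w_c$, as one sees by sliding the
$J_c'$ from left to right. For each $c$, take a fleet with interval
$J_c'$ and curve $\varphi_c^-$. By Lemma~\ref{lem:calc}(ii), their
union tracks $y$. Hence $y=\sum_cy_c$, where $y_c\in\C(\varphi_c^-)$
takes values in $F_c(Q_c')$. The induction hypothesis provides a
schedule in $Q_c'$ for each $y_c$, and together they have output $x$.

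Steps 2 and 3 at the root, with $Q\subseteq K$, give the three
implications. Finally, if $x\in\X(K)$, then $x_0+(x-x_0)/\kappa$ takes
values in the interval $F(K)$. It belongs to
$\C(\varphi^+/\kappa)\subseteq\C(\varphi^-)$, and hence to $\X(Q)$.
\hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:laminar}}
Bounds on $g[S]$ for the members $S$ of a laminar family are the flow
limits of the tree formed by inclusion among these sets.
Theorem~\ref{thm:envelope} therefore proves sufficiency.

For necessity, take $r=\one$. In each case below, the devices that
appear range over $[0,1]$, all others are fixed at zero, and all limits
not mentioned are chosen to be slack. By Proposition~\ref{prop:test},
the corners of an exact envelope minimize and maximize the output, and
$\varphi_Q=\varphi_K$.

Suppose a row has two different nonzero entries. After scaling and
relabeling, they are $1$ and $c$, with $c>1$ or $c<0$. If $c>1$, impose
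$g_1+cg_2\le1$. The corners must be $(0,0)$ and $(1,0)$, so
$\varphi_Q(t)\le t$, whereas $\varphi_K(t)=2t$ for small $t$. If $c<0$,
impose $g_1+cg_2=0$. Then $|I_K|>0$, but every box in $K$ is a point.
So every row is a multiple of an indicator vector.

Suppose two supports are neither nested nor disjoint. Choosing one
device in their intersection and one in each difference, we can impose
$g_1+g_2\le1$ and $g_2+g_3\le1$. The corners must be $(0,0,0)$ and
$(1,0,1)$, so $\varphi_Q(t)\le2t$, whereas $\varphi_K(t)=3t$ for small
$t$. \hfill$\blacksquare$

\end{document}
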